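# A Short Proof of the Representation Theorems for Partial Meet Change of Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binnewies, Zhuang, Wang, and Stantic characterised partial meet revision and partial meet contraction of finite propositional logic programs, under SE semantics, by belief base postulates. They gave two separate proofs, each with its own case analysis. We derive both theorems at full strength from one lemma on subset-closed families of sets, which we prove in a few lines. The argument needs no negation of programs and no separate treatment of unsatisfiable, tautological, or non-conflicting inputs. The selection function is the classical one, and the simplification lies in the proof that it represents the operator.

We also give a short proof of the belief base postulates established for the accompanying ensconcement operators, by ranking SE interpretations.

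**Keywords:** Logic Program, Belief Change, Belief Base, Representation Theorem

## 1. Introduction

A reasoning system has to cope with information that contradicts what it has stored. The theory of belief change approaches this problem from two sides: postulates describe acceptable outcomes, and constructions produce them. A *representation theorem* says that the two descriptions agree. The prototype concerns the *partial meet* construction, which keeps what is common to some chosen maximal unproblematic subsets of the stored information. It is due to Alchourrón et al. [1985] for logically closed theories and to Hansson [1993] for *belief bases*, which need not be closed.

Binnewies et al. [2017], referred to as BZWS below, carried this construction over to logic programs. Their central results state that five postulates characterise partial meet revision and four characterise partial meet contraction (BZWS Theorems 5.2 and 5.5).

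In classical logic, revision by a sentence can be expressed through contraction by its negation. Programs have no such negation, and BZWS argue twice. Yet both operations ask only one thing about a subset of the initial program, namely whether it may be kept, and a positive answer is inherited by smaller subsets. We base the proof on this property alone. Our contributions, all for programs over a finite propositional vocabulary under SE semantics, are the following.

- We prove one representation lemma for subset-closed families and obtain both theorems by translating notation. No earlier result on belief change is assumed.
- We reprove the belief base postulates for the ensconcement operators (BZWS Theorems 6.2 and 6.4), which form the other half of their claim of compliance with the belief base framework.

Sections 2 and 3 cover background and earlier work. Section 4 states the lemma, Section 5 the representation theorems, and Section 6 the results on ensconcements. We compare the proofs in Section 7 and conclude in Section 8. Complete proofs are in the appendix.

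## 2. Preliminaries

### 2.1 Logic Programming

Fix a finite set $\mathcal A$ of atoms. A *program* is a finite set of *rules*
$$a_1;\dots;a_k;\,\mathit{not}\,b_1;\dots;\mathit{not}\,b_l\leftarrow c_1,\dots,c_m,\,\mathit{not}\,d_1,\dots,\mathit{not}\,d_n$$
over $\mathcal A$, where $k,l,m,n\ge0$. An empty head is written $\bot$. The class of programs is $\mathcal{LP}_{\mathcal A}$, and $P+Q$ means $P\cup Q$.

For $Y\subseteq\mathcal A$, the *reduct* $P^Y$ contains $a_1;\dots;a_k\leftarrow c_1,\dots,c_m$ for each rule of $P$ with every $b_i$ in $Y$ and no $d_i$ in $Y$. An *SE interpretation* is a pair $(Z,Y)$ with $Z\subseteq Y\subseteq\mathcal A$. It is an *SE model* of $P$ if, classically, $Y$ satisfies $P$ and $Z$ satisfies $P^Y$ [Turner 2003]. We write $\mathcal{SE}$ for the set of SE interpretations, $SE(P)$ for the set of SE models of $P$, and $\overline{SE(P)}$ for its complement.

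A program $P$ is *satisfiable* if $SE(P)\ne\emptyset$. Further, $P\models_s Q$ means $SE(P)\subseteq SE(Q)$, and $\models_s Q$ means $SE(Q)=\mathcal{SE}$. Our proofs use only one feature of this semantics, which is immediate from the definition: $SE(P)=\bigcap_{r\in P}SE(r)$, with $SE(\emptyset)=\mathcal{SE}$.

### 2.2 Belief Change

Fix a program $P$. An *operator for $P$* assigns a program to each input $Q\in\mathcal{LP}_{\mathcal A}$. The following postulates are those of BZWS, with their labels, and range over all programs $Q,R$. For a revision operator $*$ they are:

- **(∗1b)** $Q\subseteq P*Q$.
- **(∗2b)** $P*Q\subseteq P+Q$.
- **(∗3b)** For each $r\in P\setminus(P*Q)$, some satisfiable $P'$ with $P*Q\subseteq P'\subset P+Q$ has $P'\cup\{r\}$ unsatisfiable.
- **(∗4b)** If $P'+Q$ and $P'+R$ are satisfiable for the same sets $P'\subseteq P$, then $P\cap(P*Q)=P\cap(P*R)$.
- **(∗5b)** $P*Q$ is satisfiable whenever $Q$ is.

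For a contraction operator $\dot-$ they are:

- **(∸1b)** $P\mathbin{\dot-}Q\subseteq P$.
- **(∸2b)** $P\mathbin{\dot-}Q\not\models_s Q$ whenever $\not\models_s Q$.
- **(∸3b)** For each $r\in P\setminus(P\mathbin{\dot-}Q)$, some $P'$ with $P\mathbin{\dot-}Q\subseteq P'\subset P$ has $P'\not\models_s Q$ and $P'\cup\{r\}\models_s Q$.
- **(∸4b)** If $P'\models_s Q$ and $P'\models_s R$ hold for the same sets $P'\subseteq P$, then $P\mathbin{\dot-}Q=P\mathbin{\dot-}R$.

Four more are needed only in Section 6:

- **(∸5b)** $P\mathbin{\dot-}Q=P$ whenever $P\not\models_s Q$.
- **(∸6b)** $P\mathbin{\dot-}Q=P\mathbin{\dot-}R$ whenever $SE(Q)=SE(R)$.
- **(∸7b)** $P\mathbin{\dot-}(Q+R)$ equals $P\mathbin{\dot-}Q$, or $P\mathbin{\dot-}R$, or their intersection.
- **(∸8b)** $SE(P\mathbin{\dot-}Q)\not\subseteq SE(Q)\cup SE(r)$ for each $r\in P\setminus(P\mathbin{\dot-}Q)$.

**Definition 2.1 (Selection Function).** A *selection function* $\gamma$ for $P$ assigns to every $\mathbb S\subseteq2^P$ a subfamily $\gamma(\mathbb S)\subseteq\mathbb S$ that is nonempty whenever $\mathbb S$ is.

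We take intersections of subfamilies of $2^P$ inside $P$, so that $\bigcap\emptyset=P$.

## 3. Related Work

The standard way to represent an operator is to select those maximal sets that include what the operator retains. This idea comes from Alchourrón et al. [1985] and Hansson [1993]. BZWS use it, and so do we.

It is known that little logic is needed for this. Hansson and Wassermann [2002] showed that the characterisation of partial meet base contraction requires only monotonicity and compactness. Base revision in general logics was studied by Ribeiro and Wassermann [2009] and Pardo et al. [2010].

Closest to our approach are Booth and Richter [2003]. They characterise partial meet revision of fuzzy bases without negation, and remark that compactness and the inheritance of consistency by smaller bases suffice. Their Proposition 6 identifies the retained part of the base with the meet of the selected sets, in the spirit of Harper [1976]. Our translation for revision includes the same observation. Lemma 4.1 takes their remark one step further by dropping the notion of consistency, so that it covers contraction too. For logically closed belief sets, Grimaldi et al. [2026] give a different logic-free treatment of both operations, based on abstract worlds.

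The partial meet operators for programs first appeared in Binnewies et al. [2015]. Ensconcements are due to Williams [1994], and their postulates and connection to entrenchment were studied by Fermé et al. [2008; 2017]. The ranking in Section 6 is the best-out ordering of Benferhat et al. [1993], applied to SE interpretations and used in the manner of Grove [1988].

## 4. Abstracting the Belief Base Postulates

In this section $P$ is any finite set, and $Q,R$ range over any index set. For each $Q$, let $\mathbb A_Q\subseteq2^P$ be a possibly empty family that is closed under taking subsets. We call its members *admissible* and write $\mathbb M_Q$ for the family of its inclusion-maximal members.

Suppose that a set $K_Q\subseteq P$ of retained elements is given for each $Q$. The usual requirements of success, relevance, and uniformity then read as follows.

- **(A1)** If $\mathbb A_Q\ne\emptyset$, then $K_Q\in\mathbb A_Q$.
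- **(A2)** For each $r\in P\setminus K_Q$, some $X\in\mathbb A_Q$ has $K_Q\subseteq X$ and $X\cup\{r\}\notin\mathbb A_Q$.
- **(A3)** If $\mathbb A_Q=\mathbb A_R$, then $K_Q=K_R$.

**Lemma 4.1.** *In this setting, (A1)–(A3) hold for all $Q,R$ iff there is a selection function $\gamma$ for $P$ with $K_Q=\bigcap\gamma(\mathbb M_Q)$ for all $Q$.*

Each condition is used once in obtaining $\gamma$. Condition (A3) makes the selection depend only on the family, (A1) makes it nonempty, and (A2) keeps every discarded element out of its intersection.

## 5. Partial Meet Belief Change

### 5.1 Partial Meet Revision

**Definition 5.1 (Partial Meet Revision; BZWS).** Let $\mathbb P_Q$ consist of the maximal $X\subseteq P$ for which $X+Q$ is satisfiable. Given a selection function $\gamma$ for $P$, put
$$P*_\gamma Q=\begin{cases}\bigcap\gamma(\mathbb P_Q)+Q&\text{if $Q$ is satisfiable,}\\ P+Q&\text{otherwise.}\end{cases}$$

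**Example 5.1.** Let $\mathcal A=\{a,b\}$, $P=\{\,a.,\ b.,\ a\leftarrow b.\,\}$, and $Q=\{\,\bot\leftarrow a.\,\}$. Then $\mathbb P_Q=\{\{b.\},\{a\leftarrow b.\}\}$. The outcome is $\{b.\}+Q$ or $\{a\leftarrow b.\}+Q$ if one set is selected, and $Q$ if both are. ∎

Calling $X$ admissible when $X+Q$ is satisfiable turns Lemma 4.1 into BZWS Theorem 5.2.

**Theorem 5.1.** *Let $P\in\mathcal{LP}_{\mathcal A}$. An operator $*$ for $P$ satisfies (∗1b)–(∗5b) iff it equals $*_\gamma$ for some selection function $\gamma$ for $P$.*

### 5.2 Partial Meet Contraction

**Definition 5.2 (Partial Meet Contraction; BZWS).** Let $\mathbb P_Q^-$ consist of the maximal $X\subseteq P$ for which $X\not\models_s Q$. Given a selection function $\gamma$ for $P$, put
$$P\mathbin{\dot-_\gamma}Q=\begin{cases}\bigcap\gamma(\mathbb P^-_Q)&\text{if }\not\models_s Q,\\ P&\text{otherwise.}\end{cases}$$

Calling $X$ admissible when $X\not\models_s Q$ gives BZWS Theorem 5.5.

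**Theorem 5.2.** *Let $P\in\mathcal{LP}_{\mathcal A}$. An operator $\dot-$ for $P$ satisfies (∸1b)–(∸4b) iff it equals $\dot-_\gamma$ for some selection function $\gamma$ for $P$.*

One cannot pass between the two theorems by negating the input. For $Q=\{a.\}$, the set $\overline{SE(Q)}$ contains $(\emptyset,\{a\})$ but not $(\{a\},\{a\})$. A program with the SE model $(Z,Y)$ always has the SE model $(Y,Y)$, so no program has this complement as its set of SE models.

## 6. Ensconcement Belief Change

An *ensconcement* is a total preorder $\preceq$ on $P$ subject to two further conditions. The results of this section need neither condition, so let $\preceq$ be any total preorder on $P$.

**Definition 6.1 (Ensconcement Operators; BZWS).** For $r\in P$, let $U_r=\{r'\in P\mid r\preceq r'\}$. For $W\subseteq\mathcal{SE}$, let
$$\begin{aligned}
\mathit{cut}(W)&=\{r\in P\mid SE(U_r)\cap W\ne\emptyset\},\\
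\mu(W)&=SE(\mathit{cut}(W))\cap W,\\
T(W)&=\{r\in P\mid\mu(W)\subseteq SE(r)\}.
\end{aligned}$$
Put $P*_\preceq Q=T(SE(Q))+Q$ and $P\mathbin{\dot-_\preceq}Q=T(\overline{SE(Q)})$.

Since $T(\emptyset)=P$, this includes the separate clauses of BZWS for unsatisfiable and tautological inputs.

Call $U\subseteq P$ an *upper set* if $U_r\subseteq U$ for all $r\in U$. The *rank* of $w\in\mathcal{SE}$ is the greatest size of an upper set that has $w$ as an SE model.

**Lemma 6.1.** *For every $W\subseteq\mathcal{SE}$, the set $\mu(W)$ consists of the members of $W$ of greatest rank.*

BZWS Theorems 6.2 and 6.4 now reduce to elementary facts about maxima.

**Theorem 6.1.** *For every total preorder $\preceq$ on a program $P$, the operator $*_\preceq$ satisfies (∗1b), (∗2b), and (∗5b), and $\dot-_\preceq$ satisfies (∸1b), (∸2b), and (∸5b)–(∸8b).*

## 7. Discussion

Table I compares the two sets of proofs.

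**Table I.** Structure of the proofs

| | BZWS | This paper |
|---|---|---|
| Derivations of the partial meet postulates from the construction | 2 | 1 |
| Selection functions constructed and verified | 2 | 1 |
| Cases in checking that the selection reproduces the operator | 4 per theorem | no case split |
| Auxiliary results on cuts | 2 lemmas (13 items), 2 propositions | 1 lemma |

For revision, the four cases of BZWS are that $Q$ is unsatisfiable, that $Q$ is satisfiable but $\mathbb P_Q$ is empty, that $P+Q$ is satisfiable, and the remainder. The second cannot occur. In the first and third, (A2) allows no rule to be discarded. An argument that starts from an arbitrary discarded rule therefore covers all four at once.

Compared with the general-logic treatments of Section 3, we claim no new selection principle. The gain is that a single argument, with no consequence operator and no limiting case, serves both operations. Each theorem then needs only a translation.

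BZWS also assert that every partial meet outcome is an ensconcement outcome (Theorems 7.1 and 7.2 of the arXiv version of March 2017). We do not reprove these assertions, because they fail as stated there. The results above do not depend on them.

**Example 7.1.** The first ensconcement condition of BZWS forbids $SE(U_r\setminus\{r\})\subsetneq SE(r)$. For $P$ from Example 5.1 we have
$$SE(\{b.,\ a\leftarrow b.\})\subsetneq SE(a.)\subsetneq SE(a\leftarrow b.).$$
The second inclusion forces $a.\prec(a\leftarrow b.)$, and the first then forces $b.\prec a.$ Thus $a\leftarrow b.$ is alone at the top of every ensconcement. It has the SE model $(\emptyset,\emptyset)$, so it lies in the cut, and is retained, both in revising by $\{\bot\leftarrow a.\}$ and in contracting by $\{a.\}$. In both operations, however, the maximal admissible sets are $\{b.\}$ and $\{a\leftarrow b.\}$. Selecting both retains no rule of $P$. ∎

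## 8. Conclusion

The representation theorems for partial meet revision and contraction of logic programs rest on two facts: a program is finite, and a subset of an admissible set is admissible. Isolating them gives one short proof of both theorems. The base postulates for ensconcement operators follow from a ranking of SE interpretations. Our argument does not apply as it stands to consistency under answer set semantics, since having an answer set is not inherited by subprograms.

## Appendix: Proofs

**Lemma 4.1.** *Let $P$ be finite, each $\mathbb A_Q\subseteq2^P$ closed under subsets, and each $K_Q\subseteq P$. Then (A1)–(A3) hold iff there is a selection function $\gamma$ for $P$ with $K_Q=\bigcap\gamma(\mathbb M_Q)$ for all $Q$.*

*Proof.* By finiteness and closure under subsets,
$$X\in\mathbb A_Q\quad\text{iff}\quad X\subseteq M\text{ for some }M\in\mathbb M_Q.\tag{1}$$
In particular, $\mathbb A_Q$ and $\mathbb M_Q$ determine each other.

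Suppose $\gamma$ is given. Then $K_Q$ depends only on $\mathbb A_Q$, which is (A3). If $\mathbb A_Q\neq\emptyset$, some $M$ is selected, and $K_Q\subseteq M$ gives (A1). Each $r\in P\setminus K_Q$ is missing from some selected $M$, and by maximality $X=M$ witnesses (A2).

Conversely, assume (A1)–(A3). Put
$$\gamma(\mathbb M_Q)=\{M\in\mathbb M_Q\mid K_Q\subseteq M\},$$
and let $\gamma$ be the identity on all other families. This is well defined by (A3), and is a selection function by (A1) and (1). Clearly $K_Q\subseteq\bigcap\gamma(\mathbb M_Q)$. Given $r\in P\setminus K_Q$, take $X$ from (A2) and extend it to some $M\in\mathbb M_Q$. Then $M$ is selected because $K_Q\subseteq X$, and $r\notin M$ by (1) because $X\cup\{r\}\notin\mathbb A_Q$. Hence $K_Q=\bigcap\gamma(\mathbb M_Q)$. ∎

**Theorem 5.1.** *An operator $*$ for a program $P$ satisfies (∗1b)–(∗5b) iff it equals $*_\gamma$ for some selection function $\gamma$ for $P$.*

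*Proof.* Let $\mathbb A_Q=\{X\subseteq P\mid X+Q\text{ is satisfiable}\}$. This family is closed under subsets, has $\mathbb M_Q=\mathbb P_Q$, and is empty iff $Q$ is unsatisfiable. As $\bigcap\emptyset=P$, we have $P*_\gamma Q=\bigcap\gamma(\mathbb M_Q)+Q$ for every $Q$. Both sides of the theorem therefore entail (∗1b) and (∗2b), so assume these and put $K_Q=P\cap(P*Q)$.

The maps $X\mapsto X+Q$ and $P'\mapsto P\cap P'$ are mutually inverse between the intervals
$$P\cap Q\subseteq X\subseteq P\qquad\text{and}\qquad Q\subseteq P'\subseteq P+Q.$$
They preserve inclusion and commute with adding a rule of $P$. They match $K_Q$ with $P*Q$, and admissible sets with satisfiable programs. Thus (∗5b), (∗3b), and (∗4b) are (A1), (A2), and (A3), respectively. The strict inclusion in (∗3b) is automatic, since a witness cannot contain $r$.

Adding a rule of $P\cap Q$ to $X$ does not change $X+Q$, so every maximal admissible set includes $P\cap Q$. Hence $\bigcap\gamma(\mathbb M_Q)$ lies in the first interval, and
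$$P*Q=P*_\gamma Q\quad\text{iff}\quad K_Q=\bigcap\gamma(\mathbb M_Q).$$
Apply Lemma 4.1. ∎

**Theorem 5.2.** *An operator $\dot-$ for a program $P$ satisfies (∸1b)–(∸4b) iff it equals $\dot-_\gamma$ for some selection function $\gamma$ for $P$.*

*Proof.* Let $\mathbb A_Q=\{X\subseteq P\mid X\not\models_s Q\}$. This family is closed under subsets, has $\mathbb M_Q=\mathbb P^-_Q$, and is empty iff $\models_s Q$. So $P\mathbin{\dot-_\gamma}Q=\bigcap\gamma(\mathbb M_Q)$ for every $Q$. Both sides of the theorem entail (∸1b), so assume it and put $K_Q=P\mathbin{\dot-}Q$. Then (∸2b), (∸3b), and (∸4b) are (A1), (A2), and (A3), with strictness again automatic. Apply Lemma 4.1. ∎

**Lemma 6.1.** *For every $W\subseteq\mathcal{SE}$, the set $\mu(W)$ consists of the members of $W$ of greatest rank.*

*Proof.* The claim is trivial for $W=\emptyset$, so let $W\neq\emptyset$. Since $\preceq$ is total, the upper sets form a finite chain beginning with $\emptyset$. Let $c(w)$ be the largest one that has $w$ as an SE model, so that the rank of $w$ is $|c(w)|$.

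As $U_r$ is the least upper set containing $r$, we have $w\in SE(U_r)$ iff $r\in c(w)$. Hence $\mathit{cut}(W)=\bigcup_{v\in W}c(v)$, which is the largest of the sets $c(v)$ with $v\in W$. A member $w$ of $W$ is an SE model of this upper set iff $c(w)$ includes it, that is, iff $w$ has greatest rank in $W$. ∎

**Theorem 6.1.** *For every total preorder $\preceq$ on a program $P$, the operator $*_\preceq$ satisfies (∗1b), (∗2b), and (∗5b), and $\dot-_\preceq$ satisfies (∸1b), (∸2b), and (∸5b)–(∸8b).*

*Proof.* Postulates (∗1b), (∗2b), (∸1b), and (∸6b) can be read off Definition 6.1. That definition also gives $\mu(W)\subseteq SE(T(W))\cap W$. By Lemma 6.1, $\mu(W)$ is nonempty whenever $W$ is, which yields (∗5b) and (∸2b). For the rest, let $W=\overline{SE(Q)}$ and $V=\overline{SE(R)}$.

(∸5b): If $SE(P)$ meets $W$, then $\mathit{cut}(W)=P$, and so $T(W)=P$.

(∸7b): We have $\overline{SE(Q+R)}=W\cup V$. The greatest rank in this union is attained in $W$ only, in $V$ only, or in both, unless the union is empty. In every case Lemma 6.1 shows that $\mu(W\cup V)$ is $\mu(W)$, $\mu(V)$, or $\mu(W)\cup\mu(V)$. Accordingly, $T(W\cup V)$ is $T(W)$, $T(V)$, or $T(W)\cap T(V)$.

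(∸8b): If $r\in P\setminus T(W)$, choose $w\in\mu(W)\setminus SE(r)$. Then $w$ is an SE model of $T(W)$ but of neither $Q$ nor $r$. ∎
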